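\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title[The Bayes risk of the hybrid design]{The Bayes risk of the hybrid
design for a parallel-series system: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit the limit theorem of Benkamra, Terbeche and Tlemcani for
their hybrid two-stage design in the beta-binomial model. As printed,
the theorem is false: for two components in series, its constant can be
smaller than any design is able to achieve. We prove that this constant
is the limit of the approximate risk used by those authors, and that the
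limit of the Bayes risk differs from it by an explicit covariance term.
Both statements hold for every parallel-series system and all beta
priors. The proof consists of a variance decomposition, Fatou's lemma
and bounded convergence. It also shows that a simpler two-stage design
is first order optimal.
\end{abstract}

\maketitle

\section{Introduction}
When the reliability of a system is estimated by testing its components,
the precision depends on how the budget of $m$ tests is divided among
them. The best division involves the unknown reliabilities, so it is
natural to learn it from a small first sample. Fixed allocations were
studied by Berry \cite{berry}, and Bayesian sequential ones for two
Bernoulli populations by Hardwick and Stout \cite{hs}. For products of
means, asymptotic lower bounds and efficient designs were developed in
\cite{rekab,rt,cost,song}. Benkamra, Terbeche and Tlemcani treated
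parallel-series systems with a hybrid design, which divides the budget
first among subsystems and then among components. Their frequentist
version is \cite{freq}, and their Bayesian version is \cite{btt}.

The main result of \cite{btt}, Theorem 3.1, asserts that the Bayes risk
$R_m$ of the hybrid design satisfies
\begin{equation}\label{claim}
\lim_{m\to\infty}mR_m=E\Big[\Big(\sum_{i=1}^n\sqrt{B_iZ_i}\Big)^2\Big],
\end{equation}
in notation recalled in Section \ref{s3}. The argument there replaces
$R_m$ by an approximation $\tilde R_m$, expands $\tilde R_m$ by
Lagrange's identity, and handles the cross terms through uniform
integrability and Doob's inequality. The replacement is not valid, and
\emph{\eqref{claim} is false in general}, so it cannot be proved as
printed. We prove instead, with no added hypothesis, that \eqref{claim}
holds for $\tilde R_m$, and that it holds for $R_m$ once an explicit
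term $\Delta$ is added on the right. This establishes \eqref{claim} in
every case in which it is true. We know of no earlier correction.

The proof is short for two reasons. First, the posterior variance lies
between two sums with the same limit, so there is no remainder to
estimate. Second, we condition on the \emph{first} stage before passing
to the limit. This makes the integrand bounded, and no maximal
inequality or uniform integrability argument is needed. The tools are
classical. The two variance bounds are instances of H\'ajek's projection
inequality \cite{hajek} and the Efron--Stein inequality \cite{es}, and we
give the usual proof by orthogonal increments, cf.\
\cite[Section 3.1]{blm}. Fatou's lemma is used for a lower bound of the
same kind in \cite{cost}, and square root allocation goes back to Neyman
\cite{neyman}. No result of these papers or of \cite{btt} is assumed.

Section \ref{s2} computes the limiting risk of a two-stage design and
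identifies the optimal constant. Section \ref{s3} proves the corrected
theorem, using only Subsections \ref{ss21} and \ref{ss22}, and then
gives counterexamples to \eqref{claim}.

\section{Two-stage schemes for a system of independent components}
\label{s2}
\subsection{Preliminaries}\label{ss21}
The system has $N$ components, denoted by the letters $c,d$ and taken in
a fixed order. Their reliabilities $p_c\sim\beta(a_c,b_c)$ are
independent, with $a_c,b_c>0$. Put $q_c=1-p_c$ and $r_c=a_c+b_c$. The
system reliability $p\in[0,1]$ is a polynomial which involves every
$p_c$ and is affine in each of them. Set
\[
D_c=\frac{\partial p}{\partial p_c},\qquad W_c=p_cq_cD_c^2 .
\]
Then $D_c$ does not involve $p_c$, and $0<W_c\le1$ almost surely.

Given the reliabilities, each component $c$ carries an infinite sequence
of Bernoulli$(p_c)$ outcomes, all independent. A design reads these
sequences from the beginning, choosing each component to be tested from
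the outcomes already seen, possibly with independent randomization. Let
$m_c$ be the number of tests of $c$, let $s_c$ be the number of
successes, and let $\F$ be the $\sigma$-field of the whole experiment.
Dependence on the budget $m$ is left implicit. The Bayes risk under
quadratic loss is
\[
R_m=E[\Var(p\mid\F)].
\]

For any design the likelihood is proportional to
$\prod_cp_c^{s_c}q_c^{m_c-s_c}$. So, given $\F$, the $p_c$ are
independent with laws $\beta(a_c+s_c,b_c+m_c-s_c)$. The formulas for
beta moments give
\begin{equation}\label{beta}
\Var(p_c\mid\F)=\frac{E[p_cq_c\mid\F]}{m_c+r_c}.
\end{equation}
If every $m_c\to\infty$ as $m\to\infty$, then $s_c/m_c\to p_c$ a.s.\ by
the strong law of large numbers, and the same formulas give
\begin{equation}\label{cons}
E[f\mid\F]\to f\quad\text{a.s., for every polynomial $f$ in the $p_c$.}
\end{equation}

\subsection{Bounds and asymptotics for the Bayes risk}\label{ss22}
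\begin{lemma}\label{lvar}
For every design,
\begin{equation}\label{sand}
\sum_c\frac{E[p_cq_c\mid\F]\,E[D_c\mid\F]^2}{m_c+r_c}
\le\Var(p\mid\F)\le\sum_c\frac{E[W_c\mid\F]}{m_c+r_c}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\hat p_c=E[p_c\mid\F]$. Since $p$ is affine in each variable,
integrating out $p_c$ under the posterior amounts to replacing it by
$\hat p_c$. Doing so one variable at a time, from last to first, gives
\[
p-E[p\mid\F]=\sum_c(p_c-\hat p_c)D_c^*,\qquad
D_c^*=E[D_c\mid\F,(p_d)_{d<c}].
\]
Given $\F$, the factor $p_c-\hat p_c$ is centered, and it is independent
of $(p_d)_{d<c}$, which determines $D_c^*$ and all earlier terms. Hence
\[
\Var(p\mid\F)=\sum_c\Var(p_c\mid\F)\,E[(D_c^*)^2\mid\F].
\]
By Jensen's inequality, the last factor lies between $E[D_c\mid\F]^2$
and $E[D_c^2\mid\F]$. Now use \eqref{beta} and the posterior
independence of $p_c$ and $D_c$.
\end{proof}

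A \emph{two-stage design} first tests every component $\ell$ times,
where $\ell=\ell(m)$ is nonrandom and tends to infinity. These tests
generate a $\sigma$-field $\G\subset\F$, and the final sizes
$m_c\ge\ell$ are $\G$-measurable. Note that \eqref{cons} applies to both
$\F$ and $\G$.

\begin{lemma}\label{llim}
Suppose that a two-stage design satisfies, for every $c$,
\[
\frac{m_c}{m}\to\lambda_c>0\ \text{ a.s.}\qquad\text{and}\qquad
\frac{m}{m_c}E[W_c\mid\G]\le K\ \text{ for }m\ge m_0,
\]
where $\lambda_c$ may be random but $K$ and $m_0$ are not. Then
\[
\lim_{m\to\infty}mR_m=E\Big[\sum_c\frac{W_c}{\lambda_c}\Big].
\]
\end{lemma}

\begin{proof}
By \eqref{cons}, $m$ times the left side of \eqref{sand} tends a.s.\ to
$\sum_cW_c/\lambda_c$. So Fatou's lemma gives
$\liminf mR_m\ge E[\sum_cW_c/\lambda_c]$. Since $m_c$ is
$\G$-measurable, the right side of \eqref{sand} gives
\[
mR_m\le\sum_cE\Big[\frac{m}{m_c}E[W_c\mid\F]\Big]
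=\sum_cE\Big[\frac{m}{m_c}E[W_c\mid\G]\Big].
\]
The last integrand is at most $K$ and tends a.s.\ to $W_c/\lambda_c$.
Bounded convergence finishes the proof.
\end{proof}

\subsection{A direct two-stage design}\label{ss23}
Take $\ell\to\infty$ with $\ell/m\to0$.
\begin{description}
\item[Stage one] Test every component $\ell$ times and compute
\[
\pi_c=\frac{\sqrt{E[W_c\mid\G]}}{\sum_d\sqrt{E[W_d\mid\G]}}.
\]
\item[Stage two] Divide the other $m-N\ell$ tests in the proportions
$\pi_c$, rounding each share up or down so as to keep the total.
\end{description}
The resulting sizes satisfy
\begin{equation}\label{round}
m_c\ge\ell,\qquad |m_c-m\pi_c|\le N\ell .
\end{equation}

\subsection{Asymptotic optimality}
\begin{theorem}\label{topt}
Let $\Lambda=E[(\sum_c\sqrt{W_c})^2]$. Every sequence of designs with
$\sum_cm_c=m$ satisfies $\liminf mR_m\ge\Lambda$. Every two-stage design
with $\ell/m\to0$ and \eqref{round} satisfies $mR_m\to\Lambda$.
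\end{theorem}

\begin{proof}
Given any design, make $t=\lfloor\sqrt m\rfloor$ further tests of each
component. This enlarges $\F$ to some $\F'$, and cannot increase the
risk. Lemma \ref{lvar} and the Cauchy--Schwarz inequality give
\[
\Big(m+Nt+\sum_cr_c\Big)\Var(p\mid\F')
\ge\Big(\sum_c\sqrt{E[p_cq_c\mid\F']\,E[D_c\mid\F']^2}\Big)^2 .
\]
All sample sizes now tend to infinity, so \eqref{cons} and Fatou's lemma
prove the first assertion.

Under \eqref{round} we have $m_c/m\to\sqrt{W_c}/\sum_d\sqrt{W_d}$ a.s.
Since $W_c\le1$, we also have
$E[W_c\mid\G]\le N\pi_c\le N(N+1)m_c/m$. Lemma \ref{llim} proves the
second assertion.
\end{proof}

\begin{remark}
For a parallel system and $\ell=\lfloor\sqrt m\rfloor$, this contains
Theorem 2.1 of \cite{btt}. The rule there gives
$\max\{\ell,\lfloor m\pi_c\rfloor\}$ tests to every component but the
last, which receives the remainder. If the remainder is below $\ell$,
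we count the $\ell$ tests already made. In either case \eqref{round}
holds.
\end{remark}

\section{Application to a parallel-series system}\label{s3}
\subsection{Preliminaries}
Now $n$ subsystems are connected in series, and the $i$th consists of
the components $c=(i,j)$, $1\le j\le n_i$, connected in parallel. Thus
$p=\prod_ip_i$, where $p_i=1-\prod_jq_{ij}$. Put
\begin{gather*}
Z_i=\prod_{k\ne i}p_k^2,\qquad
V_{ij}=p_{ij}q_{ij}\prod_{k\ne j}q_{ik}^2,\qquad
T_i=\sum_j\sqrt{V_{ij}},\\
B_i=E[T_i^2],\qquad H=\sum_i\sqrt{B_iZ_i}.
\end{gather*}
Then $W_{ij}=Z_iV_{ij}$, and the constant in \eqref{claim} is $E[H^2]$.
With $m_i=\sum_jm_{ij}$, the approximate risk of
\cite[Section 3.3]{btt} is
\[
\tilde R_m=E\Big[\sum_i\frac{B_i\,E[Z_i\mid\F]}{m_i}\Big].
\]

\subsection{The hybrid design}
Let $L=\lfloor\sqrt m\rfloor$ and $\ell=\lfloor\sqrt L\rfloor$. The
design of \cite[Section 3.4]{btt} is as follows.
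\begin{description}
\item[Stage one] Test every component $\ell$ times. Compute
$\tilde w_i=E[Z_i\mid\G]$, $U_{ij}=E[V_{ij}\mid\G]$ and
\[
\theta_i=\frac{\sqrt{B_i\tilde w_i}}{\sum_k\sqrt{B_k\tilde w_k}},\qquad
\theta_{ij}=\frac{\sqrt{U_{ij}}}{\sum_k\sqrt{U_{ik}}}.
\]
\item[Stage two] Complete the samples to the sizes
\begin{equation}\label{hyb}
\begin{aligned}
m_i&=\max\{L,\lfloor m\theta_i\rfloor\}&&(i<n),\\
m_{ij}&=\max\{\ell,\lfloor m_i\theta_{ij}\rfloor\}&&(j<n_i),
\end{aligned}
\end{equation}
where $m_n$ and $m_{in_i}$ are fixed by $\sum_im_i=m$ and
$\sum_jm_{ij}=m_i$.
\end{description}

\begin{remark}
The closed forms (2.6) and (3.7) of \cite{btt} for these conditional
expectations are misprinted. The first has $a_{jL}(a_{jL}+1)$ in place
of $b_{jL}(b_{jL}+1)$, and the second has an extra factor in its last
denominator. Like the proofs in \cite{btt}, we use the conditional
expectations themselves.
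\end{remark}

\subsection{First order asymptotics}
\begin{theorem}\label{tmain}
For every parallel-series system and all beta priors, the hybrid design
satisfies
\[
\lim_{m\to\infty}m\tilde R_m=E[H^2],\qquad
\lim_{m\to\infty}mR_m=E[H^2]+\Delta,
\]
where, with the sum taken over ordered pairs $(i,k)$,
\[
\Delta=\sum_{i\ne k}\sqrt{\frac{B_k}{B_i}}\;\Cov(T_i^2,p_i)\,E[p_k]
\prod_{h\ne i,k}E[p_h^2].
\]
In particular, \eqref{claim} holds if and only if $\Delta=0$.
\end{theorem}

We first check that truncation and rounding in \eqref{hyb} are harmless.

\begin{lemma}\label{lround}
For all $m$ beyond a nonrandom threshold, every $m_i$ is at least $L$
and every $m_{ij}$ is at least $\ell$. Moreover, uniformly over all
outcomes,
\[
\frac{m_i}{m\theta_i}\to1,\qquad
\frac{m_{ij}}{m\theta_i\theta_{ij}}\to1 .
\]
\end{lemma}

\begin{proof}
Let $a'_{ij},b'_{ij}$ be the posterior parameters after stage one.
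Cancelling common factors shows that $(\theta_i)_i$ and
$(\theta_{ij})_j$ are proportional, respectively, to
\[
\sqrt{\frac{B_i}{E[p_i^2\mid\G]}}\qquad\text{and}\qquad
\sqrt{\frac{E[p_{ij}q_{ij}\mid\G]}{E[q_{ij}^2\mid\G]}}
=\sqrt{\frac{a'_{ij}}{b'_{ij}+1}}.
\]
Here $a'_{ij}$ and $b'_{ij}$ lie between $\min(a_{ij},b_{ij})$ and
$\ell+r_{ij}$. Also
$a_{i1}/(\ell+r_{i1})\le E[p_i^2\mid\G]^{1/2}\le1$, because
$p_i\ge p_{i1}$. So within each family the ratio of any two terms is
$O(\ell)$, and $\theta_i,\theta_{ij}\ge\kappa/\ell$ for a nonrandom
$\kappa>0$. Since $\ell\le m^{1/4}$,
\begin{equation}\label{big}
m\theta_i\ge\kappa m^{3/4},\qquad
m\theta_i\theta_{ij}\ge\kappa^2m^{1/2}.
\end{equation}
These bounds are of larger order than $L$ and $\ell$, respectively. For
large $m$, the first maximum in \eqref{hyb} therefore equals its second
argument, and $|m_i-m\theta_i|\le n$ for all $i\le n$. The same then
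holds for the second maximum, and
$|m_{ij}-m\theta_i\theta_{ij}|\le n+n_i$ for all $j\le n_i$. Together
with \eqref{big}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}]
By \eqref{cons}, $\tilde w_i\to Z_i$ and $U_{ij}\to V_{ij}$ a.s., and
all these variables lie in $(0,1]$. Conditioning on $\G$, Lemma
\ref{lround} and bounded convergence give
\[
m\tilde R_m=E\Big[\sum_i\frac{m}{m_i}B_i\tilde w_i\Big]
=(1+o(1))\,E\Big[\Big(\sum_i\sqrt{B_i\tilde w_i}\Big)^2\Big]\to E[H^2].
\]

For $R_m$ we apply Lemma \ref{llim}. By Lemma \ref{lround}, its two
hypotheses may be checked with $\theta_i\theta_{ij}$ in place of
$m_{ij}/m$. They hold because
\[
\theta_i\theta_{ij}\to\lambda_{ij}
=\frac{\sqrt{B_iZ_i}}{H}\cdot\frac{\sqrt{V_{ij}}}{T_i}>0\quad\text{a.s.}
\]
and, by posterior independence,
\[
E[W_{ij}\mid\G]=\tilde w_iU_{ij}\le\sqrt{\tilde w_iU_{ij}}
\le\theta_i\theta_{ij}\,n_i\sum_k\sqrt{B_k/B_i}.
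\]
Consequently
\begin{equation}\label{true}
\lim_{m\to\infty}mR_m
=E\Big[H\sum_iT_i^2\sqrt{Z_i/B_i}\Big]
=\sum_{i,k}\sqrt{\frac{B_k}{B_i}}\,E\big[T_i^2\sqrt{Z_iZ_k}\big].
\end{equation}
Write $T_i^2=B_i+(T_i^2-B_i)$ in the last sum. The first part
contributes $E[H^2]$. In the second part the terms with $k=i$ vanish,
since $T_i$ and $Z_i$ are independent. For $k\ne i$ we have
$\sqrt{Z_iZ_k}=p_ip_k\prod_{h\ne i,k}p_h^2$, so by prior independence of
the subsystems the remaining terms add up to $\Delta$.
\end{proof}

\subsection{Counterexamples and loss of optimality}
Take two single components in series, each with prior $\beta(1,2)$. Then
$T_i^2=p_i(1-p_i)$, and
\[
E[p_i]=\tfrac13,\qquad E[p_i^2]=B_i=\tfrac16,\qquad
\Cov(T_i^2,p_i)=\tfrac1{15}-\tfrac1{18}=\tfrac1{90}.
\]
So $E[H^2]=\frac16E[(p_1+p_2)^2]=\frac5{54}$ and $\Delta=\frac1{135}$.
The limit of $mR_m$ is $\frac1{10}$, whereas \eqref{claim} predicts
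$\frac5{54}$. Furthermore,
\[
E[T_ip_i]=2\int_0^1x^{3/2}(1-x)^{3/2}\,dx=\frac{3\pi}{64},
\]
so the lower bound of Theorem \ref{topt} is
\[
\Lambda=E[(T_1p_2+T_2p_1)^2]=\frac1{18}+\frac{9\pi^2}{2048}
>\frac1{18}+\frac1{27}=\frac5{54}.
\]
Thus \emph{no design at all} satisfies \eqref{claim} for this system.
The failure does not depend on how the hybrid rule or its misprints are
read.

The correction can also be negative. For two subsystems of two
components each, with uniform priors, beta integrals give
\[
B_i=\frac19+\frac{\pi^2}{128},\qquad
E[T_i^2q_{i1}q_{i2}]=\frac1{24}+\frac{25\pi^2}{8192}.
\]
Since $p_i=1-q_{i1}q_{i2}$ has mean $\frac34$, we get
$\Delta=-\frac32\big(\frac1{72}+\frac{9\pi^2}{8192}\big)$.

\begin{remark}
The error in \cite{btt} enters at (3.5) and (3.6), which are derived for
nonrandom $m_i$ and then used for random ones. In the hybrid design
$m_i$ depends on the first-stage data of subsystem $i$ itself, through
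the $\tilde w_k$ with $k\ne i$. So $T_i^2$ cannot be replaced by its mean
$B_i$ when it is divided by $m_i$.
\end{remark}

\begin{remark}
For $n\ge2$ the hybrid design is never first order optimal. Indeed,
$\Lambda=E[(\sum_iT_i\sqrt{Z_i})^2]$, and by the Cauchy--Schwarz
inequality this equals \eqref{true} only if the variables
$T_i/\sqrt{B_i}$ coincide a.s. They are independent and nonconstant, so
this is impossible. The design of Subsection \ref{ss23} does attain
$\Lambda$, and it does not require the $B_i$. Its limiting proportions
are those of the frequentist rule in \cite{freq}, and $\Lambda$ is the
prior mean of the constant found there.
\end{remark}

\section{Conclusion}
Two bounds on the posterior variance, together with conditioning on the
first stage, reduce the limiting Bayes risk of a two-stage design to
Fatou's lemma and bounded convergence. For the hybrid design, the
constant of \cite{btt} is correct for the approximate risk and must be
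changed by $\Delta$ for the Bayes risk. First order optimality is
recovered by allocating directly to the components. Exchanging successes
and failures gives the same results for series-parallel systems.

\end{document}
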